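# On the Convergence of Fictitious Play with Dispersed Priors

Claude

*Autonomous unpublished manuscript*

We study continuous time fictitious play between two large populations whose members differ only in their prior beliefs. In almost all two-person games, a mixed equilibrium can be learned robustly if its support contains one 2×2 block on which the players' payoff interactions have opposite signs. Beliefs then converge at rate 1/t from a nonempty open set of smooth prior distributions, which can be concentrated arbitrarily near the equilibrium, and convergence survives small changes in payoffs. Neither the size of the support nor the index of the equilibrium is restricted. For supports of size two and three, the sign condition is also necessary for this form of learning.

## 1. Introduction

Fictitious play (Brown 1951) converges in zero-sum games (Robinson 1951) but not in general (Shapley 1964). Krishna and Sjöström (1998) argued that failure is typical. Their theorem says that, in almost all games, cyclic play cannot converge from an open set of initial beliefs to an equilibrium with three or more strategies in each support. Their concern was the interpretation of mixed equilibria. If equilibrium probabilities are beliefs about opponents who themselves choose pure strategies (Harsanyi 1973a), one wants to know which such beliefs can be sustained by learning.

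We take up that question when each role is filled by a continuum of agents. Every agent knows the true payoffs, averages past observations, and plays an exact pure best response. Agents differ only in their priors. These differences may be arbitrarily small, and they vanish over time.

Our main result (Theorem 1) is that, in almost all games, one 2×2 block with the interaction signs of Matching Pennies suffices for robust convergence, whatever the rest of the support looks like. The result covers Shapley's game. It covers equilibria of index −1, which cannot be asymptotically stable under standard adjustment dynamics (Demichelis and Ritzberger 2003). In a large random game it covers, with high probability, all equilibria whose supports exceed a logarithmic size. A converse (Theorem 2) completes the classification for supports of size at most three. The prior distributions are constructed for each equilibrium. We show that they form an open set, not that they are typical.

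Populations with heterogeneous beliefs have been studied by Hopkins (1999) and, under smoothed best responses, by Fudenberg and Takahashi (2011) and Hu, Soh and Piliouras (2023). The closest positive result is that of Ellison and Fudenberg (2000), who show that permanent payoff heterogeneity stabilizes mixed equilibria in some non-zero-sum 3×3 games; see also Hofbauer and Hopkins (2005). Permanent heterogeneity yields a dissipative system, whose rest points can attract.

Our system instead preserves volume, as do the run-length map of Krishna and Sjöström, the replicator dynamics (Eshel and Akin 1983), and regularized learning (Flokas et al. 2020). In those papers conservation of volume is used against mixed equilibria. Here it makes invariant tori of codimension one persist. Such a torus confines the cumulative deviation of play from equilibrium, and so forces beliefs to converge.

## 2. Fictitious play in populations

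Let $G=(A,B)$ be a bimatrix game with strategy sets $I$ and $J$. A *pair of priors* $(\mu,\nu)$ consists of smooth probability densities with compact supports in the interiors of $\Delta(J)$ and $\Delta(I)$. Closeness and convergence of smooth functions and maps always refer to the $C^\infty$ topology on compact sets.

**Definition 1.** In *population fictitious play*, the initial beliefs $q(1)$ of population 1 have density $\mu$, and the initial beliefs $p(1)$ of population 2 have density $\nu$. Each agent plays a pure best response to his current belief. If $x(t)$ and $y(t)$ are the resulting distributions of actions, each belief obeys
$$\frac{dq}{dt}=\frac{y(t)-q(t)}{t},\qquad \frac{dp}{dt}=\frac{x(t)-p(t)}{t}.$$

Let $(p^*,q^*)$ be a regular equilibrium. Its two supports have the same size $n$, and unused strategies are strictly inferior. It continues uniquely to nearby games. We consider $n\ge2$ and put $m=n-1$.

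**Definition 2.** The equilibrium is *robustly learnable* if, for every $\delta>0$, there is a pair of priors supported in the open $\delta$-balls about $q^*$ and $p^*$ with the following property. For every sufficiently close pair of priors supported in these balls, and every game sufficiently close to $G$, each agent's belief is within $3\delta/t$ of the continued equilibrium for all $t\ge1$.

Small translations of the priors are allowed, so the definition includes an open set of initial mean beliefs.

A *root* is a vector $e_i-e_{i'}$, where $i\ne i'$ belong to one player's support. A root $d$ for player 1 and a root $\tilde d$ for player 2 determine a 2×2 block, whose *interactions* are $d^TA\tilde d$ and $d^TB\tilde d$. The block is *opposed* if their product is negative. The block need not itself have a mixed equilibrium.

Label each support $1,\dots,n$, put $d_k=e_k-e_n$, and define $m\times m$ matrices
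$$a_{kl}=d_k^TAd_l,\qquad b_{kl}=d_k^TBd_l .$$
An opposed block can be labeled so that $a_{11}b_{11}<0$.

**Example 1.** In Shapley's game, $A$ is the 3×3 identity matrix and $B$ has ones at $(1,2),(2,3),(3,1)$ and zeros elsewhere. The unique equilibrium is uniform, and
$$a=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad b=\begin{pmatrix}-1&1\\-2&-1\end{pmatrix}.$$

**Example 2.** Keep $A$, and move the ones of $B$ to $(1,3),(2,2),(3,1)$. Then $b_{11}=-2$, $b_{12}=b_{21}=-1$ and $b_{22}=1$. The uniform equilibrium has index −1.

## 3. The main result

Let $\Gamma_1$ be the set of games in which all equilibria are regular and, for every square subgame and every labeling:

(a) the entries, the 2×2 minors and the determinants of $a$ and $b$ are nonzero;

(b) if $n\ge3$, then $a_{11}a_{22}b_{12}b_{21}\ne a_{12}a_{21}b_{11}b_{22}$.

Regularity is generic (Harsanyi 1973b), and (a) and (b) exclude finitely many algebraic hypersurfaces. The complement of $\Gamma_1$ therefore lies in a closed set of measure zero.

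**Theorem 1.** *For every $G\in\Gamma_1$, every equilibrium whose support contains an opposed block is robustly learnable.*

The proof uses only regularity of that equilibrium, together with (a) and (b) for one labeling with $a_{11}b_{11}<0$. It therefore applies to both examples.

**Corollary.** *Draw the payoffs of an $N\times N$ game independently from a common density. With probability tending to one, every equilibrium with $n\ge10\log_2N+2$ is robustly learnable.*

*Proof.* Disjoint blocks are opposed independently, each with probability $1/2$. For $j=\lceil5\log_2N\rceil$, the probability that some $2j\times2j$ subgame has no opposed block is at most $N^{4j}2^{-j^2}\le N^{-j}$. □

Call the support *supermodular* if its rows and columns can be ordered so that both players have strictly increasing differences on it.

**Theorem 2.** *For $G\in\Gamma_1$, a mixed equilibrium is not robustly learnable if its support is supermodular, or if $n\le3$ and its support has no opposed block.*

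### 3.1. An outline of the proof

*Step 1: Reduction.* The cumulative deviations from equilibrium follow an autonomous divergence-free system in $\mathbb R^{2m}$. By choosing the priors we can prescribe $2m$ monotone functions in this system. It suffices to make one orbit robustly bounded (§4).

*Step 2: Shears.* Under explicit conditions, compositions of monotone shears approximate the time-one map of any compactly supported divergence-free field. Each such composition is a rescaled iterate of a single round of shears (§5).

*Step 3: Return maps.* The opposed block supplies a cycle. Small groups of agents who become indifferent at its turning points act on the return map by monotone shears. These shears satisfy the conditions of Step 2 (§6).

*Step 4: Confinement.* We approximate a map with a persistent invariant torus of codimension one (§7).

## 4. Determination of the aggregate dynamics

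Put
$$P(t)=\int_1^t(x-p^*)\,ds,\qquad Q(t)=\int_1^t(y-q^*)\,ds .$$
Every belief in population 1 satisfies
$$t\,(q(t)-q^*)=q(1)-q^*+Q(t),\tag{1}$$
and similarly in population 2. While $\delta$, $P$ and $Q$ are small, only strategies in the supports are played. We then write $P$ and $Q$ in the basis $d_1,\dots,d_m$.

All rows in the support earn the same payoff against $q^*$. An agent therefore chooses the row in the support that is best against $q(1)+Q$. If $K_i$ is the polyhedron on which row $i$ is best among these rows, its share is
$$x_i(Q)=\int_{K_i}\mu(q-Q)\,dq .$$
Define $y(P)$ likewise. Then $z=(P,Q)$ solves
$$\dot z=F(z):=\big(x(Q)-p^*,\ y(P)-q^*\big),\qquad z(1)=0.\tag{2}$$
The field $F$ is smooth and divergence-free, and it depends continuously on the game and the priors.

A *ramp* is a smooth nondecreasing function on $\mathbb R$ that is constant near $-\infty$ and near $+\infty$. A *ramp system* is a system
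$$\dot P_k=f_k(u_k),\qquad \dot Q_l=g_l(v_l),\qquad u_k=(aQ)_k,\quad v_l=(b^TP)_l,\tag{3}$$
in which all the $f_k$ and $g_l$ are ramps. It is *trapping* if there are a point $z_0$ and a closed ball $K$ such that the forward orbit of $z_0$ stays in $K$ under every smooth divergence-free field sufficiently close to (3) on $K$.

**Lemma 1.** *If some ramp system is trapping, the equilibrium is robustly learnable.*

*Proof.* Shift the arguments of the ramps so that $z_0=0$. Replacing each ramp $f$ by $\varepsilon f(\cdot/\varepsilon)$ conjugates the system by a dilation. So we may take $K$, the values of the ramps, and the supports of their derivatives to be as near zero as we like.

An agent's initial scores are $s_k=d_k^TAq(1)$. He chooses among $1,\dots,n$ according to the largest of $s_1+u_1,\dots,s_m+u_m,0$. Since $a$ is nonsingular, the score map is an affine submersion, and it vanishes at interior beliefs arbitrarily near $q^*$. Hence every smooth score density supported sufficiently near zero is induced by a prior supported within $\delta$ of $q^*$.

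Fix a small $\gamma>0$, and take $\varepsilon$ much smaller. For each $k$, form a group of mass $f_k(+\infty)-f_k(-\infty)$. In this group $s_k$ has mass density $f_k'(-s_k)$, and the other scores lie in $(-2\gamma,-\gamma)$. On $K$ its members choose between $k$ and $n$, and contribute $d_kf_k(u_k)$ plus a small constant vector to $x$.

Distribute the remaining agents smoothly among $n$ groups, where group $i$ strictly prefers row $i$ throughout $K$. Since $p_i^*>0$, their masses can be chosen so that
$$x(Q)-p^*=\sum_kd_kf_k(u_k)\quad\text{on }K.$$
Do the same for population 2. Then (2) agrees with (3) on $K$. For nearby games and priors the solution stays in $K$, and (1) gives the required bound. □

## 5. Shears

A *pair* in $\mathbb R^D$, $D\ge3$, is a nonzero vector $w$ and a nonzero linear form $h$ with $h(w)=0$. Its *shears* are the volume-preserving maps
$$z\mapsto z+\varphi(hz)\,w,$$
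with $\varphi$ smooth. A *ramp shear* is one for which $\varphi$ is a ramp. Two pairs are *linked* if $h(w')h'(w)\neq0$, and *opposed* if this product is negative.

A finite list of pairs $(w_e,h_e)$ is *rich* if:

1. the $w_e$ span $\mathbb R^D$ and the $h_e$ span its dual;
2. the graph of links is connected, and some two pairs are opposed;
3. no symplectic form is preserved by all the linear shears.

Condition 3 is automatic when $D$ is odd. A *round* is a composition of one ramp shear for each pair, in the order of the list.

The next lemma uses two known devices. Inverses are obtained from recurrence, as in control theory (Jurdjevic and Sussmann 1972), and divergence-free fields are decomposed into shears (Andersén 1990).

**Lemma 2.** *For a rich list, the time-one map of any smooth, compactly supported, divergence-free field is a limit of finite compositions of ramp shears.*

*Proof.* Let $\mathcal S$ be the closure of the set of such compositions. It is a semigroup, and it contains $S_e(t)=\mathrm{Id}+t\,w_eh_e$ for $t\ge0$. Call a pair *free* if all its shears belong to $\mathcal S$.

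Suppose $h_1(w_2)h_2(w_1)=-\kappa<0$. Then
$$\mathbb R^D=\operatorname{span}(w_1,w_2)\oplus(\ker h_1\cap\ker h_2).$$
The map $S_2(t)S_1(t)$ is the identity on the second summand. On the first it has determinant one and trace $2-\kappa t^2$. For $N\geq 3$ it therefore has order $N$ when
$$\kappa t^2=2-2\cos(2\pi/N),\qquad t>0.\tag{4}$$
Thus $S_1(-t)$ and $S_2(-t)$ belong to $\mathcal S$. On a compact interval, any smooth function becomes increasing after adding $s\mapsto jts$ for a large integer $j$. So both pairs are free.

If $(w,h)$ is free, so is $(-w,h)$, and any pair linked to it is opposed to one of these two. The same argument then shows that the linked pair is free. By connectedness, every pair in the list is free.

Let $\mathfrak g$ be the Lie algebra generated by the $w_eh_e$. Its complexification is irreducible. Indeed, some $h_e$ is nonzero on any nonzero invariant subspace, which then contains $w_e$ and, by following links, all the vectors of the list.

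An irreducible complex linear Lie algebra containing an element of rank one is $\mathfrak{sl}$ or $\mathfrak{sp}$, possibly with the scalars added (Guillemin, Quillen and Sternberg 1967). Our generators are traceless. An invariant complex symplectic form would give a nonzero invariant real skew form, which is nondegenerate by irreducibility and is excluded by condition 3. Hence $\mathfrak g=\mathfrak{sl}(D,\mathbb R)$ and $SL(D,\mathbb R)\subset\mathcal S$. By conjugation, every pair in $\mathbb R^D$ is free.

The homogeneous divergence-free polynomial fields of degree $j$ form an irreducible $SL(D,\mathbb R)$-module. They are therefore spanned by the fields $(hz)^jw$ with $h(w)=0$, whose flows are shears. Approximate the given field on a large ball by a divergence-free polynomial field, and apply the Lie product formula. □

Realizing a prescribed composition as a rescaled iterate is an idea from the theory of universal maps (Turaev 2003). Here it must be done with monotone functions.

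**Lemma 3.** *Let $W$ be a finite composition of ramp shears from a rich list, and let $C$ be compact. There are a round $R$, an integer $N$, a point $z_0$ and $\rho>0$ such that*
$$R^N(z_0+\rho\zeta)=z_0+\rho W(\zeta)\qquad(\zeta\in C).$$

*Proof.* By inserting identity maps, write $W$ as a composition of $N\ge3$ rounds. Let $\psi_{e,j}$ be the ramp of pair $e$ in round $j$.

Consider numbers $y_{e,j}$ with $\sum_jy_{e,j}=0$ for each $e$. Starting at $z_0$, add the vectors $y_{e,j}w_e$ in the order of the composition. The resulting path is closed. Let $\ell_{e,j}$ be the value of $h_e$ when $y_{e,j}w_e$ is added. Call $e$ *sorted* if
$$(y_{e,j}-y_{e,j'})(\ell_{e,j}-\ell_{e,j'})>0\quad\text{whenever }j\ne j'.$$
This is an open condition. We claim that all pairs can be sorted simultaneously.

For two opposed pairs, follow an orbit of the linear shears in (4), with $z_0$ generic in their plane. Their levels are distinct and $y_{e,j}=t\ell_{e,j}$, so both are sorted. The sums vanish because the orbit closes. Put $y_{e,j}=0$ for the other pairs.

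Now let $e$ be unsorted and linked to a sorted pair $e'$. Each difference $\ell_{e,j}-\ell_{e,j'}$ depends on the numbers $y_{e',\cdot}$ through a nonempty proper partial sum, with coefficient $\pm h_e(w_{e'})\ne0$. A small change in these numbers, keeping their sum zero, makes the levels of $e$ distinct. Choose very small $y_{e,j}$, with sum zero, that increase strictly with these levels. This sorts $e$ and keeps the earlier pairs sorted. The claim follows by induction.

Choose $L$ to bound all arguments of the $\psi_{e,j}$ that arise from $C$. For small $\rho$, sortedness allows us to find ramps $\varphi_e$ with
$$\varphi_e(\ell_{e,j}+\rho s)=y_{e,j}+\rho\psi_{e,j}(s)\qquad(|s|\le L,\ j=1,\dots,N).$$
The round with these ramps has the stated property. □

## 6. Return maps

**Lemma 4.** *Suppose that $n\ge3$, that $a_{11}b_{11}<0$, and that (a) and (b) hold. There is a rich list in $\mathbb R^{2m-1}$ each of whose rounds is a limit of return maps of ramp systems. The return maps are written in affine coordinates on a transverse hyperplane, at a place where the field is constant.*

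The proof occupies this section.

### 6.1. Coordinates

Replacing $P_k$ by $-P_k$ and $f_k(s)$ by $-f_k(-s)$ changes the sign of row $k$ in both $a$ and $b$. Columns can be treated likewise. A positive factor in a row of $a$, or in a column of $b$, can be absorbed in a ramp. These operations preserve the hypotheses, so we may assume
$$a_{k1}=1,\qquad b_{1l}=-1\qquad\text{for all }k,l.$$
Write $u=u_1$, $v=v_1$ and $\sigma=(P_2,\dots,P_m,Q_2,\dots,Q_m)$. These are coordinates on $\mathbb R^{2m}$. For $k,l\ge2$ put
$$\bar a_{kl}=a_{kl}-a_{1l},\quad \bar b_{kl}=b_{kl}-b_{k1},\quad U_k=\sum_{l\ge2}\bar a_{kl}Q_l,\quad V_l=\sum_{k\ge2}\bar b_{kl}P_k .$$
Then $u_k=u+U_k$ and $v_l=v+V_l$. By (a), the matrices $\bar a$ and $\bar b$ are nonsingular and have no zero entries.

Set $\alpha_k=-b_{k1}$ and $\beta_l=a_{1l}$, and define
$$H=\sum_k\alpha_k\int_0^{u_k}f_k+\sum_l\beta_l\int_0^{v_l}g_l .$$
This imitates the conserved quantity of a zero-sum game (compare Hofbauer 1996). Along (3),
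$$\dot H=\sum_{k,l}E_{kl}f_kg_l,\qquad E_{kl}=\alpha_ka_{kl}+\beta_lb_{kl}.\tag{5}$$
The first row and column of $E$ vanish. For $k,l\ge2$ we have $E_{kl}=\alpha_k\bar a_{kl}+\beta_l\bar b_{kl}$. Condition (b) says that $E_{22}\ne0$.

### 6.2. A closed orbit

For the moment we allow nondecreasing step functions in (3). Their jumps define hyperplanes, which we call *walls*. A *run* is a segment of an orbit between successive walls.

First let $f_1=g_1$ equal $-1,0,1$ on $(-\infty,-1),(-1,1),(1,\infty)$, respectively, and let the other functions vanish. Then $\dot u=g_1(v)$ and $\dot v=-f_1(u)$. The orbit with $H=1$ and $\sigma=0$ is an octagon, with vertices $(\pm1,\pm2)$ and $(\pm2,\pm1)$. It is traversed clockwise in time 12.

For $\theta,\theta'\in(1,3/2)$, the time spent in $\{u>\theta\}$ is $6-2\theta$, and the time spent in $\{u>\theta,\ v>\theta'\}$ is $3-\theta-\theta'$. The symmetries of the octagon give the corresponding times in other directions.

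Fix $\theta\ne5/4$ close to $5/4$, and put
$$\tilde f(s)=f^\circ+r\,\mathbf 1_{\{s>5/4\}}-\theta^{-1}\mathbf 1_{\{s<-\theta\}},\qquad \tilde g(s)=g^\circ+\mathbf 1_{\{s>5/4\}}.$$
When $g^\circ=-7/24$, integration around the octagon gives
$$\oint\tilde g(v)\,dt=0,\qquad \oint\tilde f(u)\tilde g(v)\,dt=\frac5{12}\Big(1-\frac{5r}4\Big).\tag{6}$$
The integrals of $\tilde f$, $\tilde g$ and $\tilde f\tilde g$ therefore all vanish at
$$r=\tfrac45,\qquad f^\circ=\tfrac12\big(\theta^{-1}-\tfrac45\big),\qquad g^\circ=-\tfrac7{24}.\tag{7}$$
This value of $f^\circ$ is nonzero, and the choice of $\theta$ makes it as small as we wish.

For small $\eta>0$, take
$$f_2=\eta\tilde f,\qquad g_2=\eta\tilde g,\qquad f_k=\eta c_k,\qquad g_l=\eta c'_l\qquad(k,l\ge3).$$
The $2m-1$ parameters $\pi=(r,f^\circ,g^\circ,c,c')$ range near the point $\pi_0$ given by (7) and $c=c'=0$.

We also modify $f_1$ and $g_1$ on $(-1,1)$. On equal subintervals, and in increasing order, let
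$$\begin{aligned}
f_1&\ \text{ take the values }\ \textstyle\sum_{k\ge2}b_{kl}f_k(0),&& l=2,\dots,m,\\
g_1&\ \text{ take the values }\ -\textstyle\sum_{l\ge2}a_{kl}g_l(0),&& k=1,\dots,m.
\end{aligned}\tag{8}$$
These values are $O(\eta)$. Within each line they are distinct by (a), since $f^\circ g^\circ\ne0$. Their order is the same for all $\pi$ near $\pi_0$.

Start at $z_*=(u,v,\sigma)=(3/2,-3/2,0)$, and let $\Sigma$ be the hyperplane $u=3/2$ near this point. The orbit crosses the walls transversally and one at a time. Its return displacement, normalized as
$$\big(\Delta\sigma/\eta,\ \Delta H/\eta^2\big),$$
extends smoothly to $\eta=0$ by (5). There its first $2m-2$ components are $\oint\tilde f$, $12c_k$, $\oint\tilde g$ and $12c'_l$. Its last component is $E_{22}\oint\tilde f\tilde g$ plus a quadratic form in the others. By (6), its derivative in $\pi$ at $\pi_0$ is nonsingular.

The implicit function theorem gives parameters $\pi(\eta)=\pi_0+O(\eta)$ for which the orbit closes. Moreover, for fixed $\eta$, every sufficiently small return displacement can be obtained by varying $\pi$.

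By (8), each of the forms
$$v_2,\dots,v_m,\ u_1,\dots,u_m\tag{9}$$
attains its maximum over the revolution exactly on one run. For example, $\dot v_l=-f_1+\sum_{k\ge2}b_{kl}f_k$ vanishes when $u$ is in the corresponding subinterval, is positive to its left, and is negative to its right. The maximizing runs are distinct. Those of the $v_l$ lie along the top of the octagon, and those of the $u_k$ along its right side.

Use $(\sigma,Z)$, with $Z=H/\eta$, as affine coordinates on $\Sigma$ and on each wall, centered at the orbit. Along a run, $\dot\sigma$ and $\dot Z$ are constants of order $\eta$. The duration of the run is affine in the initial values of $(\sigma,H)$, with bounded coefficients. Consequently every transition from one of these hyperplanes to the next is a linear map of the form
$$\mathrm{Id}+O(\eta).\tag{10}$$

### 6.3. Inserting shears

Fix $\eta$. Let $h$ be one of the forms (9), and let $w$ be the coordinate vector whose velocity it governs. Thus $w=\partial_{P_k}$ for $u_k$, and $w=\partial_{Q_l}$ for $v_l$. Let $M$ be the maximum of $h$ on the reference orbit. Let $X$ and $T$ be the velocity and duration of its maximizing run.

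For each such $h$, choose a ramp $\psi$ that vanishes near $-\infty$, and add to the field the term
$$\rho\,\psi\big((hz-M)/\rho\big)\,w.\tag{11}$$
All functions in (3) remain nondecreasing. Consider orbits at distance $O(\rho)$ from the reference orbit, and write their deviations as $\rho\zeta$.

The term (11) vanishes except along the maximizing run and for a time $O(\rho)$ on either side of it. Near the ends of that run, rescale space and time by $\rho$. The added terms are then $O(\rho)$ with all their derivatives and act for a bounded time, so their effect tends to zero.

Along the rest of the run, $h$ is constant, since $h(X)=h(w)=0$. The motion is a straight line with velocity $X+\rho\psi(h\zeta)w$. As $\rho\to0$, the passage therefore converges to the original transition followed by the shear
$$\zeta\mapsto\zeta+T\psi(h\zeta)(w-sX),\tag{12}$$
where $s$ is chosen to make $w-sX$ tangent to the exit wall.

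We can also append any translation $\tau$. To do so, choose $\pi$ so that the reference orbit has return displacement $\rho\tau$, and use that orbit to define the maxima and the deviations. This removes the restriction that the ramps vanish near $-\infty$. Indeed, a constant added to a ramp gives a translation, and moving a translation past a shear only shifts the argument of its ramp.

Finally, smooth the steps by convolution. For fixed $\rho$, the return maps converge as the smoothing width tends to zero. To see this, use the linear form defining a wall as the independent variable while crossing it. Its rate of change does not involve the function being smoothed. The resulting equations converge in $L^1$ in that variable, together with all derivatives in the other variables. The smoothed systems are ramp systems, and their fields are constant near $z_*$.

### 6.4. The limiting pairs

We now let $\eta\to0$ in (12), using the coordinates $(\sigma,Z)$. Positive factors in the vector or the form can be absorbed in $\psi$. Here $f^\circ$ and $g^\circ$ have the values (7), and $f^+=f^\circ+4/5$.

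For $h=v_l$, the exit wall is $u=\text{const}$, and $s=O(1)$. On the run we have $\sum_kb_{kl}f_k=0$. Hence
$$dH(w)=\sum_k\alpha_kf_ka_{kl}=\sum_kf_kE_{kl}=\eta f^\circ E_{2l}+O(\eta^2).$$
Also $d\sigma(X)=O(\eta)$ and $dH(X)=O(\eta^2)$. On the wall, the coefficients of $dv$ in the coordinates $(\sigma,Z)$ are $O(\eta)$. The limiting pair is therefore
$$w_{Q_l}=\partial_{Q_l}+f^\circ E_{2l}\,\partial_Z,\qquad h_{Q_l}=V_l .$$
In the same way, $h=u_k$ with $k\ge2$ gives
$$w_{P_k}=\partial_{P_k}+g^\circ E_{k2}\,\partial_Z,\qquad h_{P_k}=U_k .$$

For $h=u$, the exit wall is $v=\text{const}$, and $s=1+O(\eta)$. Now $d\sigma(w)=0$, and $dH(w)=-\sum_la_{1l}g_l=-\dot u=0$. Thus only $-sX$ contributes to the vector. On the wall,
$$dH=(1+O(\eta))\,du+\eta\big(\alpha_2f^+\,dU_2+\beta_2g^\circ\,dV_2\big)+O(\eta^2)\,d\sigma .$$
After dividing both the vector and the form by $\eta$, we obtain the pair
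$$w_0=-f^+\partial_{P_2}-g^\circ\partial_{Q_2}-f^+g^\circ E_{22}\,\partial_Z,\qquad h_0=Z-\alpha_2f^+U_2-\beta_2g^\circ V_2 .$$

List these $2m-1$ pairs in the order of their runs. By (10) and §6.3, each round of this list is a limit of return maps. It remains to check that the list is rich.

The forms span because $\bar a$ and $\bar b$ are nonsingular. The vectors span because
$$w_0+f^+w_{P_2}+g^\circ w_{Q_2}=f^\circ g^\circ E_{22}\,\partial_Z\ne0 .$$
For the links, we compute
$$\begin{aligned}
h_{P_k}(w_{Q_l})\,h_{Q_l}(w_{P_k})&=\bar a_{kl}\bar b_{kl},\\
h_0(w_{P_2})\,h_{P_2}(w_0)&=-\alpha_2(g^\circ\bar a_{22})^2,\\
h_0(w_{Q_2})\,h_{Q_2}(w_0)&=\alpha_2(f^+)^2\bar a_{22}\bar b_{22}-f^\circ f^+E_{22}\bar b_{22}.
\end{aligned}$$
The first two lines show that the graph is connected. Take $\theta$ so close to $5/4$ that the third expression has the sign of its first term. With $k=l=2$, the product of the three expressions is then negative. So at least one of them is negative, and two pairs are opposed.

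The dimension $2m-1$ is odd, so the list is rich. This proves Lemma 4. □

## 7. Convergence

We use the following invariant torus theorem, due to Cheng and Sun (1990) in dimension three, and to Herman (see Yoccoz 1992) and Xia (1992) in general.

*Let $T_0(\vartheta,r)=(\vartheta+\omega(r),r)$ on $\mathbb T^k\times[-1,1]$, where $\omega$ is smooth and $\omega',\dots,\omega^{(k)}$ are everywhere linearly independent. Every smooth embedding into $\mathbb T^k\times\mathbb R$ that is sufficiently close to $T_0$, preserves volume, and has zero flux through the tori $r=\text{const}$ has an invariant torus that is a graph over $\mathbb T^k$ in $|r|<1$.*

**Lemma 5.** *For $D\ge3$ there are a closed ball $C\subset\mathbb R^D$, a point $\zeta_0\in C$, and a map $T_0$ with the following properties. The map $T_0$ is the time-one map of a smooth, compactly supported, divergence-free field. The forward orbit of $\zeta_0$ stays in $C$ under every map sufficiently close to $T_0$ near $C$ that preserves a smooth density sufficiently close to one.*

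*Proof.* Embed $\mathbb T^{D-1}$ as a hypersurface in $\mathbb R^D$. Choose collar coordinates $(\vartheta,r)$, $|r|\le2$, in which volume is a constant multiple of $d\vartheta\,dr$. Take the field $\omega(r)\cdot\partial_\vartheta$, where $\omega=(r,r^2,\dots,r^{D-1})$ for $|r|\le1$ and $\omega$ vanishes near $|r|=2$. Let $C$ contain the collar in its interior, and let $\zeta_0$ lie in the region enclosed by the collar.

A preserved density close to one can be made constant by a change of coordinates close to the identity: integrate it in the first variable. The perturbed map then preserves volume. Its flux is zero, because it is also a volume-preserving embedding of the region enclosed by each torus.

It therefore has an invariant torus in the collar. The bounded component of the complement of this torus is invariant and contains $\zeta_0$. □

*Proof of Theorem 1.* Label the support so that $a_{11}b_{11}<0$. By Lemma 1, it suffices to find a trapping ramp system.

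If $n=2$, take $f_1(s)=g_1(s)=s$ near zero. The system is Hamiltonian near the origin, with a nondegenerate extremum there. The same is true of every nearby planar divergence-free field, with a nearby extremum. Closed level curves trap the origin.

If $n\ge3$, take the list of Lemma 4 and the map $T_0$ of Lemma 5, with $D=2m-1$. By Lemmas 2 and 3, a rescaled iterate $R^N$ of some round is as close to $T_0$ as we wish on a neighborhood of $C$. Fix this round, $N$ and the rescaling. By Lemma 4, some ramp system has an $N$th return map that is, in affine coordinates, close enough to $T_0$ for Lemma 5.

Now perturb that system to any sufficiently close divergence-free field. Its $N$th return map remains close to $T_0$, and it preserves the flux density on the section. This density is close to a constant, because the unperturbed field is constant there.

By Lemma 5, the orbit through $\zeta_0$ returns to $C$ forever. Between returns it stays near a fixed compact family of orbit segments. The ramp system is therefore trapping. □

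## 8. Nonconvergence

*Proof of Theorem 2.* Suppose the equilibrium is robustly learnable, and take $\delta$ so small that only strategies in the supports are used. Translating the priors amounts to changing the initial state in (2). So the forward orbits of a neighborhood of zero fill a bounded open set $\Omega$. By Poincaré's recurrence theorem, almost every pair in $\Omega\times\Omega$ is recurrent.

The choice shares are the gradient of the expected maximal score. Their derivative with respect to scores is symmetric, with nonpositive off-diagonal entries and zero row sums. Thus the difference $(\xi,\chi)$ between two solutions of (2) satisfies
$$\dot\xi=\sum_dc_d(t)\,(d^TA\chi)\,d,\qquad \dot\chi=\sum_{\tilde d}\tilde c_{\tilde d}(t)\,(\xi^TB\tilde d)\,\tilde d,\tag{13}$$
where the sums are over roots and the coefficients are nonnegative.

**Claim.** $F$ is locally constant on $\Omega$.

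*Case 1: the support is supermodular.* Use the basis $e_{k+1}-e_k$ for the relevant orderings. If all coordinates of $(\xi,\chi)$ are positive, (13) shows that they are nondecreasing from then on. For a recurrent pair they must be constant. By continuity, $F(z)=F(z')$ whenever $z,z'\in\Omega$ and $z-z'$ is positive. The claim follows.

This case includes $n=2$ without an opposed block. It also includes $n=3$ without an opposed block when $\det a\det b<0$. For then some convex combination of $a$ and $b$ has rank one. Its interactions factor as $\lambda(d)\tilde\lambda(\tilde d)$, with $\lambda$ and $\tilde\lambda$ linear, and they have the same signs as those of $A$ and $B$. Ordering the strategies by $\lambda$ and $\tilde\lambda$ makes the support supermodular.

*Case 2: $n=3$, no block is opposed, and $\det a\det b>0$.* Score vectors modulo constants form a plane, which the lines of ties divide into six sectors. For each root $\tilde d$, the vectors $A\tilde d$ and $B\tilde d$ lie in the same open sector. Within each sector the two families occur in the same order, since the determinants have the same sign.

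We can therefore adjust $\chi\mapsto A\chi$ within the sectors to obtain an odd, positively homogeneous map $\Psi$ of degree one, smooth away from zero, such that:

- $\Psi$ induces a diffeomorphism between the circles of directions;
- $d^T\Psi(\chi)$ has the sign of $d^TA\chi$ for every root $d$;
- $\Psi(\tilde d)$ is a positive multiple of $B\tilde d$ for every root $\tilde d$.

Put $L=\xi^T\Psi(\chi)$, and consider a point where $L=0$ and $\xi,\chi\neq0$. The linear form $\ell=\xi^TD\Psi(\chi)$ is nonzero and vanishes on $\chi$. It is positive exactly on the half-plane where $\xi^T\Psi$ is positive. Hence $\ell(\tilde d)$ has the sign of $\xi^TB\tilde d$. By (13),
$$\dot L=\sum_dc_d\,(d^TA\chi)\,(d^T\Psi(\chi))+\sum_{\tilde d}\tilde c_{\tilde d}\,(\xi^TB\tilde d)\,\ell(\tilde d)\ge0,$$
with equality only if $\dot\xi=\dot\chi=0$.

Almost every pair of solutions avoids the codimension-two sets $\xi=0$ and $\chi=0$, and so cannot leave $\{L\ge0\}$. If the inequality were strict for some pair in $\Omega\times\Omega$, an open set of pairs would cross from $L<0$ to $L>0$. This would contradict recurrence. So $F$ has zero derivative in every direction $(\xi,\chi)$ with $L=0$ and $\xi,\chi\ne0$. These directions span $\mathbb R^4$, which proves the claim.

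Every orbit in $\Omega$ now has constant velocity. Since the orbits are bounded, $F=0$ on $\Omega$. In particular, the initial distribution of actions in population 1 equals $p^*$.

The same argument applies to every nearby game with the same priors. But adding a small constant to a column of $B$ in the support changes $p^*$ and leaves that initial distribution unchanged. This is a contradiction. □

## 9. Discussion

The section of a cycle has the odd dimension $2n-3$. For Krishna and Sjöström, this parity produces a real eigenvalue that destabilizes the cycle. In Lemma 4 the same parity rules out a symplectic form, and so allows the shears to approximate any compactly supported volume-preserving flow. Dispersed priors supply the freedom to exploit this.

The results have three limitations. First, the open sets we construct may be very small, and we make no claim about a given family of prior distributions. Second, Theorem 2 excludes learning only in the sense of Definition 2, and for $n\ge4$ we do not settle supports that are not supermodular and have no opposed block. Third, we do not decide whether cyclicity can be dropped from the theorem of Krishna and Sjöström for a single pair of players, where play can be chaotic (Sparrow, van Strien and Harris 2008).

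## 10. Discrete time process

In Brown's original process the players update alternately (see Berger 2007). In its population version, population 1 plays in each period, population 2 updates and responds, and population 1 then updates. With sums in place of integrals, (1) continues to hold, and (2) becomes
$$P_{t+1}=P_t+x(Q_t)-p^*,\qquad Q_{t+1}=Q_t+y(P_{t+1})-q^*.\tag{14}$$
This map preserves volume for all games and priors.

**Theorem 3.** *For $G\in\Gamma_1$, every equilibrium with $n\ge3$ whose support contains an opposed block is robustly learnable under alternating discrete time updating.*

*Proof.* The priors constructed in Lemma 1 make (14) equal, after translation and dilation, to any prescribed round of the list
$$(\partial_{P_1},u_1),\dots,(\partial_{P_m},u_m),\ (\partial_{Q_1},v_1),\dots,(\partial_{Q_m},v_m)$$
on any prescribed compact set. The first two conditions for richness follow from (a) and $a_{11}b_{11}<0$.

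If the linear shears preserved a symplectic form $\omega$, each $h_e$ would be a multiple of $\omega(w_e,\cdot)$. Then $a$ and $b$ would differ only by factors on rows and columns, contrary to (b). So the list is rich.

Lemmas 2, 3 and 5, with $D=2m$, now give a round with an orbit that stays in a fixed compact set under all small volume-preserving perturbations. After translation and dilation, (1) gives the result. □
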